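\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{^{\sf T}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\J}{\mathcal{J}}
\def\thesection{\arabic{section}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How to Bound the Error of a Saturated\\ Distributed Filter Without Bounding Its Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bounds of He, Ren, Sandberg, and Johansson for their saturation-based distributed filter. The setting is a linear time-invariant system with bounded noise and a common initial estimate of bounded error. It is observed over a connected undirected network in which at most $s$ sensors, possibly different ones at each time, report arbitrary values. Under the original conditions on the filter parameters, we obtain the original real-time, uniform, and asymptotic bounds with the same constants. The known proof bounds the innovations in order to control state-dependent gains. We use instead that the saturated update is nonexpansive and is linear near the origin, so it can be compared with the linear update of a scaled-down error. This gives one scalar inequality for the average error, and the bounds follow by induction. The same inequality gives the tighter bounds known under an additional non-saturation condition. We also reprove the feasibility criterion for the parameter conditions, and find, up to its endpoint, the range of system matrix norms above one for which they can be met.
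\end{abstract}

\section{Introduction}
Cyber-physical systems rely on networks of inexpensive sensors, some of which may fall into the hands of an adversary. In a false-data injection (FDI) attack, the adversary replaces the readings of a few sensors by values of its choice. A linear filter passes these values into its estimate, and a consensus protocol then spreads them over the network. A natural defense is to clip every innovation at a fixed level before using it.

He, Ren, Sandberg, and Johansson \cite{he2022} proposed a distributed filter of this kind. Their main theorem bounds its error under conditions on its parameters, even if the attacked set changes at every step. They treat clipping as multiplication by a gain that depends on the estimates and on the attacked data, and they single out this dependence as the main obstacle in the analysis. We address three questions about their filter:
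\begin{enumerate}
\item Can the error bounds be proved without estimating the gains?
\item For which systems can the parameter conditions be met?
\item When do the tighter bounds of the unsaturated case hold?
\end{enumerate}

\subsection*{Related Work}
Attack detection and secure estimation with a data center were studied in \cite{pasqualetti,fawzi}. Distributed observers that tolerate Byzantine nodes, on sufficiently redundant graphs, were developed in \cite{mitra}. For a static parameter, Chen, Kar, and Moura \cite{chen1,chen2} combined consensus with saturated innovations to withstand sensor attacks. The dynamic filter considered here appeared in \cite{he2019} for a fixed attacked set and in \cite{he2022} for a time-varying one. A recent application to target tracking is evaluated by simulation in \cite{ghods}.

The closest work is the proof of \cite[Theorem~1]{he2022} and its precursor in \cite{he2019}; we know of no simpler proof in the literature. The proof in \cite{he2022} uses a lemma on nonlinear scalar recursions and a disagreement lemma whose proof is referred to earlier work. It then writes the average error in Kronecker form, with a transition matrix that depends on the gains. An induction leads from a bound on the error to a bound on the innovations, then to a lower bound on the gains, then to a bound on that matrix, and back to the error.

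The tools we use are classical. Clipping is a projection onto an interval, and both a projection onto a convex set and its residual are nonexpansive \cite{moreau}. Saturated updates have been interpreted as gradient steps for the Huber loss in \cite{yang} and as proximal steps in \cite{bako}. Comparing an iterate with a point on the segment that joins it to the solution is a familiar device in convex optimization; see, e.g., \cite{nesterov}. The spectral estimate for consensus is standard \cite{xiao}.

\subsection*{Objectives and Contributions of the Paper}
Our objective is a simpler proof of \cite[Theorem~1]{he2022} at full strength. We work in the model of that paper: bounded noise, a common initial estimate, a connected undirected graph, and at most $s$ attacked sensors at each time. The contributions correspond to the three questions.

i) We prove the three error bounds with unchanged hypotheses and constants (Theorem~\ref{thm:main}). One application of nonexpansiveness (Lemma~\ref{lem:ne}) replaces the chain of estimates on the innovations, the gains, and the gain-dependent matrix. No lemma on scalar recursions is needed, and the disagreement bound is proved on the spot as a geometric sum. From \cite{he2022} we retain the split into average error and disagreement, and the comparison sequence that appears in the statement. The whole proof is in Appendices~\ref{app:lem} and~\ref{app:main}.

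ii) We reprove the feasibility criterion \cite[Theorem~2]{he2022} without a case distinction. The argument also finds the range of $\norm{A}>1$ for which the parameter conditions can be met, up to its endpoint (Theorem~\ref{thm:feas}).

iii) We obtain the tighter bounds of \cite[Theorem~3]{he2022}, which assume an extra non-saturation condition, as a special case of the same inequality (Theorem~\ref{thm:tight}). For the asymptotic bound, the extra condition can be dropped if $\norm{A}\ge1$ and the noise bounds are not both zero (Proposition~\ref{prop:drop}).

The second algorithm of \cite{he2022}, which adds an attack detector, is not treated here.

Section~\ref{sec:form} fixes the model, and Section~\ref{sec:filter} recalls the filter and states the results. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\emph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $I_n$ for the identity matrix, and $\one$ for the all-ones vector. The smallest, second smallest, and largest eigenvalues of a symmetric matrix are $\lambda_{\min}$, $\lambda_2$, and $\lambda_{\max}$. A map is \emph{nonexpansive} if it is $1$-Lipschitz. We set $0^0=1$, and $\beta/0=+\infty$ for $\beta>0$.

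\section{Problem Formulation}\label{sec:form}
The model and the assumptions below are those of \cite{he2022}.

\subsection{Graph Preliminaries}
The sensors are the nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a simple undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. For connected $\mathcal G$ we have $\lambda_2(\mathcal L)>0$ \cite{mesbahi}, and we put
\begin{equation}\label{eq:alpha}
\alpha=\frac{2}{\lambda_{\max}(\mathcal L)+\lambda_2(\mathcal L)},\quad
\gamma=\frac{\lambda_{\max}(\mathcal L)-\lambda_2(\mathcal L)}{\lambda_{\max}(\mathcal L)+\lambda_2(\mathcal L)}.
\end{equation}
Then $\gamma\in[0,1)$. The symmetric matrix $W=I_N-\alpha\mathcal L$ fixes $\one$. On the orthogonal complement of $\one$, its eigenvalues lie between $1-\alpha\lambda_{\max}(\mathcal L)=-\gamma$ and $1-\alpha\lambda_2(\mathcal L)=\gamma$.

\subsection{System Model}
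The state $x(t)\in\mathbb R^n$ and the scalar observations obey
\begin{equation}\label{eq:sys}
\begin{split}
x(t+1)&=Ax(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t)+a_i(t),\quad i\in\mathcal V.
\end{split}
\end{equation}
Here $w$ and $v_i$ are noises, $a_i$ is the attack signal, and the rows $C_i$ are normalized so that $\norm{C_i}=1$.

\begin{assumption}\label{ass:bounds}
For all $t$ and $i$, $\norm{w(t)}\le b_w$ and $|v_i(t)|\le b_v$. All sensors start from the same estimate $\hat x(0)$, and $\norm{\hat x(0)-x(0)}\le\eta_0$.
\end{assumption}

\begin{assumption}\label{ass:graph}
There is a path in $\mathcal G$ between any two sensors.
\end{assumption}

\subsection{Attack Model}
\begin{assumption}\label{ass:attack}
At each time $t\ge1$ there is a set $\mathcal A(t)$ of at most $s$ sensors, $0\le s\le N$, such that $a_i(t)=0$ for $i\notin\mathcal A(t)$.
\end{assumption}
The sets $\mathcal A(t)$ and the signals injected on them are otherwise arbitrary. Throughout, $\J$ denotes a subset of $\mathcal V$ with $N-s$ elements. The redundancy of the observations is measured by
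\[
\lambda_0=\min_{\J}\lambda_{\min}\Big(\sum_{i\in\J}C_i\tr C_i\Big)\in[0,N-s].
\]

\subsection{Problem of Interest}
Let $\hat x_i(t)$ be the estimate of sensor $i$ produced by the filter below. We seek bounds on $e_i(t)=\hat x_i(t)-x(t)$ that hold for every attack allowed by Assumption~\ref{ass:attack}.

\section{Secured Distributed Filter}\label{sec:filter}
We first recall the filter and then state its properties.

\subsection{Filter Description}
Fix a level $\beta>0$ and a number $L\ge1$ of consensus rounds. In \cite{he2022}, an innovation $\xi$ is multiplied by the gain $\min\{1,\beta/|\xi|\}$. The product equals
\[
\sigma(\xi)=\max\{-\beta,\min\{\beta,\xi\}\},
\]
which is an odd and nonexpansive function of $\xi$. Algorithm~\ref{alg} is \cite[Algorithm~1]{he2022} written with $\sigma$. Its corrections satisfy $\norm{u_i(t)}\le\beta$, whatever the attacker does.

\begin{algorithm}[t]
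\caption{The saturation-based filter of \cite{he2022}, at sensor $i$}
\label{alg}
\begin{algorithmic}[1]
\STATE $\hat x_i(0)=\hat x(0)$
\FOR{$t=1,2,\dots$}
\STATE $u_i(t)=C_i\tr\sigma\big(y_i(t)-C_iA\hat x_i(t-1)\big)$
\STATE $\hat x_{i,0}=A\hat x_i(t-1)+u_i(t)$
\FOR{$l=1,\dots,L$}
\STATE $\hat x_{i,l}=\hat x_{i,l-1}-\alpha\sum_{j\in\mathcal N_i}(\hat x_{i,l-1}-\hat x_{j,l-1})$
\ENDFOR
\STATE $\hat x_i(t)=\hat x_{i,L}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
Suppose for a moment that all sensors have the same prediction error $z$, that those in $\J$ observe exactly, and that the others make no correction. The average error after the update is then $T_\J(z)$, and without saturation it would be $M_\J z$, where
\begin{align*}
T_\J(z)&=z-\frac1N\sum_{i\in\J}C_i\tr\sigma(C_iz),\\
M_\J&=I_n-\frac1N\sum_{i\in\J}C_i\tr C_i .
\end{align*}
The following comparison of the two maps takes the place of all estimates on the gains.

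\begin{lemma}\label{lem:ne}
For all $z,z'\in\mathbb R^n$ with $\norm{z'}\le\beta$,
\[
\norm{T_\J(z)-M_\J z'}\le\norm{z-z'}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The constant matrix $M_\J$ is symmetric with eigenvalues in $[0,1-\lambda_0/N]$, so
\begin{equation}\label{eq:varpi}
\varpi:=\max_\J\norm{M_\J A}\le\norm{A}(1-\lambda_0/N).
\end{equation}
We now list the quantities in which the bounds of \cite{he2022} are expressed. Assume $\norm{A}\gamma^L<1$, a condition written there as $L>\ln\norm{A}/\ln\gamma^{-1}$. For $\rho\ge0$ and $t\ge0$, let
\begin{align*}
p_0&=\frac{\sqrt N\beta\gamma^L}{1-\norm{A}\gamma^L},\qquad
p(t)=p_0\big(1-(\norm{A}\gamma^L)^t\big),\\
q_0&=\frac{N-s}{N}(b_w+b_v+\norm{A}p_0)+b_w+\frac{s\beta}{N},\\
k^*(\rho)&=\min\Big\{1,\frac{\beta}{\norm{A}(p_0+\rho)+b_w+b_v}\Big\},\\
F(\rho)&=\norm{A}\big(1-k^*(\rho)\lambda_0/N\big),\\
\rho_{t+1}&=F(\rho_t)\rho_t+q_0,\qquad\rho_0=\eta_0.
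\end{align*}
Note that $F$ is nonnegative and non-decreasing. For $t\ge t_0$, let
\[
R(r,t)=r^{t-t_0}\rho_{t_0}+q_0\sum_{j=0}^{t-t_0-1}r^j .
\]
In \cite{he2022} the sum is written as $(1-r^{t-t_0})/(1-r)$.

\begin{theorem}\label{thm:main}
(\textbf{Bounds}, \cite[Theorem~1]{he2022}) Let Assumptions~\ref{ass:bounds}--\ref{ass:attack} hold, and run Algorithm~\ref{alg} with $\alpha$ from \eqref{eq:alpha}. Suppose that $\beta,\eta_0>0$ and $L\ge1$ satisfy
\begin{equation}\label{eq:cond}
\norm{A}\gamma^L<1,\qquad\eta_0(1-F(\eta_0))\ge q_0 .
\end{equation}
Then $\Gamma=\{t\ge1:\rho_t\le\rho_{t-1}\}$ contains every $t\ge1$. Moreover, for all $i\in\mathcal V$ and $t_0\in\Gamma$:
\begin{enumerate}
\item $\norm{e_i(t)}\le R(F(\rho_{t_0}),t)+p(t)$ for $t\ge t_0$;
\item $\sup_{t\ge t_0}\norm{e_i(t)}\le\rho_{t_0}+\sup_{t\ge t_0}p(t)$;
\item $\limsup_{t\to\infty}\norm{e_i(t)}\le\inf_{t\in\Gamma}\rho_t+p_0$.
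\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof rests on one inequality for the average error $e(t)=\frac1N\sum_ie_i(t)$. For every $\theta\in[0,1]$ with $\theta\norm{A}\norm{e(t)}\le\beta$,
\begin{equation}\label{eq:key}
\norm{e(t+1)}\le\big(\theta\varpi+(1-\theta)\norm{A}\big)\norm{e(t)}+q_0 .
\end{equation}
In words, a fraction $\theta$ of the error that fits within the saturation level is filtered linearly, and the rest does no worse than in open loop. The number $\theta$ is ours to choose, and we never compare it with the actual gains. Theorem~\ref{thm:main} is the choice $\theta=k^*(\rho_t)$.

The next theorem says when \eqref{eq:cond} can be met. The graph, the $C_i$, and $s,b_w,b_v$ are fixed, so \eqref{eq:cond} depends on $A$ only through $\norm{A}$. Enlarging $\eta_0$ preserves Assumption~\ref{ass:bounds}.

\begin{theorem}\label{thm:feas}
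(\textbf{Feasibility}) Let Assumption~\ref{ass:graph} hold and let $\mu>1$.
\begin{enumerate}
\item If $\mu(N-\lambda_0+s)<N$, then \eqref{eq:cond} holds for all $\norm{A}\le\mu$, provided that $L$ and $\eta_0$ are large enough and $\beta=\mu\eta_0$.
\item If \eqref{eq:cond} holds at $\norm{A}=\mu$ for some $L\ge1$ and $\beta,\eta_0>0$, then $\mu(N-\lambda_0+s)\le N$.
\end{enumerate}
In particular, there are $\epsilon,\beta,\eta_0>0$ and $L\ge1$ for which \eqref{eq:cond} holds for every $\norm{A}\in[1,1+\epsilon)$ if and only if $\lambda_0>s$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:feas}.
\end{proof}

The last assertion is \cite[Theorem~2]{he2022}. For $\lambda_0>s>0$, the proof given there takes $\epsilon=(\lambda_0-s)/(4(N-\lambda_0))$. Part 1) allows any $\epsilon$ below $(\lambda_0-s)/(N-\lambda_0+s)$, and this limit is at least twice as large.

The choice $\theta=1$ in \eqref{eq:key} gives the tighter bounds.

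\begin{theorem}\label{thm:tight}
(\textbf{Bounds}, \cite[Theorem~3]{he2022}) In the setting of Theorem~\ref{thm:main}, suppose that some $t_0\in\Gamma$ satisfies
\begin{equation}\label{eq:extra}
\norm{A}\Big(\rho_{t_0}+\sup_{t\ge t_0}p(t)\Big)+b_w+b_v<\beta .
\end{equation}
Then, for all $i\in\mathcal V$:
\begin{enumerate}
\item the innovation of sensor $i$ is not saturated at any time $t>t_0$ with $i\notin\mathcal A(t)$;
\item $\norm{e_i(t)}\le R(\varpi,t)+p(t)$ for $t>t_0$;
\item if $\varpi<1$, which is automatic when $q_0>0$, then
\begin{equation}\label{eq:asym}
\limsup_{t\to\infty}\norm{e_i(t)}\le\frac{q_0}{1-\varpi}+p_0 .
\end{equation}
\end{enumerate}
These bounds are no larger than those of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

Finally, taking $\theta$ as large as possible gives a result that is not in \cite{he2022}.

\begin{proposition}\label{prop:drop}
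In the setting of Theorem~\ref{thm:main}, let $\norm{A}\ge1$ and $b_w+b_v>0$. Then $\varpi<1$, and \eqref{eq:asym} holds whether or not \eqref{eq:extra} does.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drop}.
\end{proof}

\section{An Example}\label{sec:ex}
Inequality \eqref{eq:key} can hold with equality. Take a noise-free scalar system with $A\ge1$, $C_i=1$, and $1\le s<N/2$, on the complete graph. Then $\gamma=0$, $\lambda_0=N-s$, $\varpi=As/N$, and $q_0=s\beta/N$, and all sensors hold the same estimate. Let $e(0)\ge0$, and let the attacker set the innovations of $s$ sensors to $\beta$ at each time. The error stays nonnegative and obeys
\[
e(t+1)=Ae(t)-\frac{N-s}{N}\min\{Ae(t),\beta\}+\frac{s\beta}{N}.
\]
This is \eqref{eq:key} with equality for the largest admissible $\theta$.

As a function of $e(t)\ge0$, the increment $e(t+1)-e(t)$ is smallest at $0$ or at $\beta/A$. It is therefore at least $\beta\min\{s/N,\,2s/N-1/A\}$. If $A>N/(2s)=N/(N-\lambda_0+s)$, the error diverges for every $\beta$ and $L$. In this example, the threshold in Theorem~\ref{thm:feas} is thus a limit of the filter itself.

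\section{Conclusion and Future Work}\label{sec:concl}
We reproved the error bounds of \cite{he2022}, under the same assumptions, by comparing a nonexpansive update with a linear one. The gains play no part in the argument, and a single scalar inequality gives both the general and the tighter bounds.

It would be of interest to apply the same comparison to the filter with attack detection, and to use weighted norms for systems in which $\norm{A}$ is much larger than the spectral radius of $A$.

\appendix
\subsection{Proof of Lemma~\ref{lem:ne}}\label{app:lem}
The map $z\mapsto z-C_i\tr\sigma(C_iz)$ leaves the component of $z$ orthogonal to the unit vector $C_i\tr$ unchanged. It sends the remaining coordinate $\xi=C_iz$ to $\xi-\sigma(\xi)$, a continuous piecewise linear function with slopes $0$ and $1$. So the map is nonexpansive. Hence so is $T_\J$, which is the average of $N-s$ such maps and $s$ copies of the identity. If $\norm{z'}\le\beta$, then $|C_iz'|\le\beta$ for all $i$, and so $T_\J(z')=M_\J z'$. \hfill$\square$

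\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Step 1: Disagreement.} Let $X(t)$ and $U(t)$ be the $n\times N$ matrices with columns $\hat x_i(t)$ and $u_i(t)$, so that $\norm{U(t)}\le\sqrt N\beta$. Algorithm~\ref{alg} reads
\begin{equation}\label{eq:X}
X(t)=\big(AX(t-1)+U(t)\big)W^L,\quad X(0)=\hat x(0)\one\tr .
\end{equation}
Let $c$ be the $i$th standard basis vector of $\mathbb R^N$ minus $\one/N$. Then $X(t)c=e_i(t)-e(t)$, $\one\tr c=0$, and $\norm{W^mc}\le\gamma^m$. Unroll \eqref{eq:X} and multiply by $c$. The initial term vanishes, leaving
\begin{align}
\norm{e_i(t)-e(t)}&=\Big\|\sum_{j=1}^tA^{j-1}U(t+1-j)W^{jL}c\Big\|\nonumber\\
&\le\sqrt N\beta\sum_{j=1}^t\norm{A}^{j-1}\gamma^{jL}=p(t)\le p_0 .\label{eq:dis}
\end{align}

\emph{Step 2: Proof of \eqref{eq:key}.} Fix $t\ge0$ and put $z=Ae(t)-w(t)$. Multiplying \eqref{eq:X} at time $t+1$ by $\one/N$ and subtracting $x(t+1)$ gives
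\[
e(t+1)=z+\frac1N\sum_{i\in\mathcal V}u_i(t+1).
\]
Choose $\J$ disjoint from $\mathcal A(t+1)$. For $i\in\J$, the innovation at time $t+1$ is
\[
-C_iz+v_i(t+1)-C_iA\big(e_i(t)-e(t)\big).
\]
Since $\sigma$ is odd and nonexpansive, \eqref{eq:dis} shows that $u_i(t+1)$ is within $b_v+\norm{A}p_0$ of $-C_i\tr\sigma(C_iz)$. The other $s$ corrections have norm at most $\beta$. Hence
\[
\norm{e(t+1)-T_\J(z)}\le\frac{N-s}{N}(b_v+\norm{A}p_0)+\frac{s\beta}{N}\le q_0-b_w .
\]
Now apply Lemma~\ref{lem:ne} with $z'=\theta Ae(t)$, whose norm is at most $\beta$:
\begin{align*}
\norm{T_\J(z)}&\le\theta\norm{M_\J Ae(t)}+\norm{(1-\theta)Ae(t)-w(t)}\\
&\le\big(\theta\varpi+(1-\theta)\norm{A}\big)\norm{e(t)}+b_w .
\end{align*}
Adding the last two estimates proves \eqref{eq:key}.

\emph{Step 3: Conclusion.} We have $\norm{e(0)}\le\rho_0$. If $\norm{e(t)}\le\rho_t$, then $\theta=k^*(\rho_t)$ is admissible in \eqref{eq:key}, and
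\begin{equation}\label{eq:F}
\theta\varpi+(1-\theta)\norm{A}\le F(\rho_t)
\end{equation}
by \eqref{eq:varpi}. So $\norm{e(t+1)}\le\rho_{t+1}$. By induction and \eqref{eq:dis},
\begin{equation}\label{eq:all}
\norm{e(t)}\le\rho_t,\quad\norm{e_i(t)}\le\rho_t+p(t)\quad\text{for all }t\ge0 .
\end{equation}
Condition \eqref{eq:cond} gives $\rho_1\le\rho_0$, and $\rho\mapsto F(\rho)\rho+q_0$ is non-decreasing on $[0,\infty)$. Hence $\{\rho_t\}$ is non-increasing. This is the claim about $\Gamma$, and with \eqref{eq:all} it gives 2) and 3). It also gives $\rho_{t+1}\le F(\rho_{t_0})\rho_t+q_0$ for $t\ge t_0$, so $\rho_t\le R(F(\rho_{t_0}),t)$ and 1) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
1) The quantities $\norm{A}\gamma^L$, $q_0$, and $F(\eta_0)$ are non-decreasing in $\norm{A}$, so it suffices to treat $\norm{A}=\mu$. Put $\beta=\mu\eta_0$ and let $L,\eta_0\to\infty$. Then $\mu\gamma^L\to0$, $p_0/\eta_0\to0$, and $k^*(\eta_0)\to1$. Therefore
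\[
F(\eta_0)+\frac{q_0}{\eta_0}\to\frac{\mu(N-\lambda_0+s)}{N}<1 .
\]

2) Put $m=k^*(\eta_0)\mu\eta_0$, so that $0<m\le\min\{\beta,\mu\eta_0\}$. By \eqref{eq:cond} and $q_0\ge sm/N$,
\[
\frac{\lambda_0-s}{N}\,m\ge(\mu-1)\eta_0\ge\frac{\mu-1}{\mu}\,m .
\]
Dividing by $m$ gives $\mu(N-\lambda_0+s)\le N$.

For the last assertion, note that some $\mu>1$ satisfies the hypothesis of 1) if $\lambda_0>s$. Conversely, 2) with any $\mu\in(1,1+\epsilon)$ gives $\lambda_0>s$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
Let $t\ge t_0$. An attack-free innovation at time $t+1$ equals $-C_iAe_i(t)+C_iw(t)+v_i(t+1)$. Its magnitude is below $\beta$ by \eqref{eq:all} and \eqref{eq:extra}, which proves 1). Likewise $\norm{A}\norm{e(t)}\le\beta$, so \eqref{eq:key} with $\theta=1$ gives $\norm{e(t+1)}\le\varpi\norm{e(t)}+q_0$. Iterating from $t_0$ and using \eqref{eq:dis} proves 2) and \eqref{eq:asym}.

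By \eqref{eq:varpi}, $\varpi\le F(\rho)$ for all $\rho\ge0$. With \eqref{eq:cond}, this gives $\varpi\le1-q_0/\eta_0$, so $\varpi<1$ when $q_0>0$. It also gives $R(\varpi,t)\le R(F(\rho_{t_0}),t)$ and $\rho_t\ge\rho_{t+1}\ge\varpi\rho_t+q_0$. The latter shows that $q_0/(1-\varpi)\le\inf_t\rho_t$ when $\varpi<1$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:drop}}\label{app:drop}
Here $q_0>0$, so $\varpi\le1-q_0/\eta_0<1\le\norm{A}$. Put $r_*=\beta/\norm{A}$. With the largest admissible $\theta$, \eqref{eq:key} reads $\norm{e(t+1)}\le g(\norm{e(t)})$, where
\[
g(r)=\norm{A}r-(\norm{A}-\varpi)\min\{r,r_*\}+q_0 .
\]
The function $g$ is continuous and non-decreasing. Hence $\ell=\limsup_t\norm{e(t)}$, which is at most $\eta_0$, satisfies $\ell\le g(\ell)$.

Suppose that $\ell>r_*$. Since $g(r)-r$ is non-decreasing for $r\ge r_*$, we get $\eta_0\le g(\eta_0)$. But $b_w+b_v>0$ implies $k^*(\eta_0)\eta_0<r_*$. So \eqref{eq:F} at $t=0$ and \eqref{eq:cond} give
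\begin{align*}
g(\eta_0)&<\norm{A}\eta_0-(\norm{A}-\varpi)k^*(\eta_0)\eta_0+q_0\\
&\le F(\eta_0)\eta_0+q_0\le\eta_0,
\end{align*}
a contradiction. Thus $\ell\le r_*$, and $\ell\le g(\ell)=\varpi\ell+q_0$. Together with \eqref{eq:dis}, this proves \eqref{eq:asym}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{he2022} X.~He, X.~Ren, H.~Sandberg, and K.~H. Johansson, ``How to secure distributed filters under sensor attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~2843--2856, 2022. Theorem numbers refer to arXiv:2004.05409.

\bibitem{pasqualetti} F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~11, pp.~2715--2729, 2013.

\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~6, pp.~1454--1467, 2014.

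\bibitem{mitra} A.~Mitra and S.~Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' \emph{Automatica}, vol.~108, 2019.

\bibitem{chen1} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Resilient distributed estimation: Sensor attacks,'' arXiv:1709.06156, 2017.

\bibitem{chen2} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' arXiv:1812.08902, 2018.

\bibitem{he2019} X.~He, X.~Ren, H.~Sandberg, and K.~H. Johansson, ``Secure distributed filtering for unstable dynamics under compromised observations,'' arXiv:1903.07345, 2019.

\bibitem{ghods} A.~A. Ghods and M.~Doostmohammadian, ``Resilient consensus-based target tracking under false data injection attacks in multi-agent networks,'' arXiv:2608.01222, 2026.

\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, pp.~273--299, 1965.

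\bibitem{yang} A.~Yang and S.~Boyd, ``Iteratively saturated Kalman filtering,'' arXiv:2507.00272, 2025.

\bibitem{bako} L.~Bako, M.~Nadri, V.~Andrieu, and Q.~Zhang, ``Proximal observers for secure state estimation,'' arXiv:2401.06098, 2024.

\bibitem{nesterov} Y.~Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, vol.~140, pp.~125--161, 2013.

\bibitem{xiao} L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol.~53, no.~1, pp.~65--78, 2004.

\bibitem{mesbahi} M.~Mesbahi and M.~Egerstedt, \emph{Graph Theoretic Methods in Multiagent Networks}. Princeton University Press, 2010.
\end{thebibliography}

\end{document}
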